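# A Sharp Threshold and a Limit Law for the Controllability Categories of Random Boolean Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered pair of states of a Boolean control network (BCN) is unreachable, transient, primitive or imprimitive, according to whether its set of reachable time steps is empty, finite and nonempty, cofinite, or none of these. We determine the limiting proportions of the four categories in Kauffman's random model, with $n$ state variables, a fixed number $m\ge1$ of inputs, $K=o(n)$ random regulators per variable, and unbiased random truth tables. There is a sharp threshold at $K=2\ln n$. If $K-2\ln n\to-\infty$, almost all pairs are unreachable. If $K-2\ln n\to+\infty$, the proportion of primitive pairs tends to the positive root of $1-\nu=e^{-2^m\nu}$, which is $0.7968\ldots$ for one input. In between, it tends to the survival probability of an explicit branching process. The other two categories always have vanishing proportions. When $K\ge2\ln n-O(1)$, almost every primitive pair has $(1+o(1))n/m$ unreachable time steps, which is asymptotically the least possible.

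## I. Introduction

Boolean networks entered biology as a random model. Kauffman [1] gave each of $n$ genes $K$ random regulators and a random truth table, and asked how such a network typically behaves. Adding freely chosen inputs gives a Boolean control network (BCN).

For a given BCN, there are matrix criteria for controllability [2], [3] and for fixed-time controllability [4]. Zhu, Gao, Liu and Gui [5] refined these to individual pairs of states. They sorted the pairs into four categories by their sets of reachable time steps, and gave a criterion for each category. Their criterion works on the state transition digraph, which has $2^n$ vertices. It does not indicate which categories prevail in a large sparse network.

In this paper, we ask how the pairs of a Kauffman network with a fixed number of inputs are divided among the categories, and how many time steps a primitive pair misses. For unbiased truth tables and $K=o(n)$, Theorem 1 answers the first question. Theorem 2 answers the second, for almost all primitive pairs, whenever they have positive density.

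There are two reasons for these questions. The first is the application proposed in [5], where identical cells in different states must be brought to one state at a common time. Theorem 2 shows that, for $K\ge2\ln n-O(1)$, one binary input per cell achieves this in about $n$ steps, for almost all initial states and a positive fraction of the targets.

The second reason is that sparse networks are often approximated by uniformly random maps, and one would like to know when this is valid. A uniformly random BCN, the case $K=n+m$, is a random automaton, and the closest earlier results concern that case. Grusho [6] found its giant strongly connected component (see also [7]), Balle [8] proved aperiodicity, and distances were determined in [7], [9]. These results rely on the independence of all $2^{n+m}$ transitions, whereas a network with $K=O(\log n)$ contains only polynomially many random bits.

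For sparse networks, merging of trajectories has been studied in the annealed approximation, which redraws the network at every step [10], [11]. Other work treats the propagation of perturbations [12], [13], control of attractors [14], and fixed points [15]. We know of no earlier result that gives the density of reachable pairs, or their categories, at logarithmic in-degree.

Our proof is a second moment argument in which the network is drawn once. Comparing a long walk with a short walk started from the uniform distribution is an idea from [16]. Sums like those in Lemma 3 occur in preimage counts for random local functions [17], and Lemma 6 uses an elementary form of the polymer expansion [18]. The main task is to evaluate a collision probability of order $2^{-n}$ to within a factor $1+o(1)$, although the trajectories reuse many truth table entries.

Section II formulates the problem and collects preliminary facts. Section III states and proves the results. Section IV gives an example, and Section V concludes.

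We use the following notation: $[a,b]$ is an interval of integers; $N=2^n$, $M=2^m$ and $n'=n+m$; $z\oplus z'$ is the set of coordinates in which two binary vectors differ; $z\oplus\Delta$ is $z$ with the coordinates in $\Delta$ flipped; "whp" means with probability tending to one. Positive constants $c$ and constants in $O(\cdot)$ may depend on all parameters that are held fixed, and $n$ is always sufficiently large.

## II. Problem Formulation and Backgrounds

### A. Problem formulation

The variables $1,\dots,n$ are called *nodes*, and $n+1,\dots,n'$ are called *inputs*. A *point* is a vector $z=(x,u)\in\{0,1\}^{n'}$, and $x\in\{0,1\}^n$ is its *state*.

**Definition 1 (Random BCN).** Independently for each node $i$, choose a uniformly random $K$-subset $S_i\subseteq[1,n']$ and a uniformly random function $f_i:\{0,1\}^{S_i}\to\{0,1\}$. The BCN is
$$x_{t+1}=F(x_t,u_t),\qquad F(z)_i=f_i(z|_{S_i}).\tag{1}$$
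The family $(S_i)$ is the *wiring*, and node $i$ *reads* the variables in $S_i$.

Let $\rho(x,y)$ be the set of integers $T\ge1$ such that some control sequence steers $x$ to $y$ in exactly $T$ steps. Let $\sigma(x,y)$ be the set of all other positive integers.

**Definition 2 (Categories [5]).** The pair $(x,y)$ is *unreachable* if $\rho(x,y)$ is empty, *transient* if $\rho(x,y)$ is finite and nonempty, *primitive* if $\sigma(x,y)$ is finite, and *imprimitive* otherwise.

**Problem 1.** Fix $m\ge1$ and let $1\le K=o(n)$. Find the limiting proportions of the four categories among the $N^2$ pairs.

We let $n\to\infty$ along any sequence on which
$$ne^{-K/2}\to\lambda\in[0,\infty].$$
By passing to subsequences, this covers every choice of $K=o(n)$. *Except in Theorem 1 and part I of its proof, all statements in Sections II-B and III assume $\lambda<\infty$.* Thus $K\ge2\ln n-O(1)$ and $n=O(2^{0.722K})$.

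### B. Backgrounds

*1) A branching process.* Put $\mu_j=M2^{-j}e^{-\lambda}\lambda^j/j!$. Consider the Galton–Watson process in which each individual has, independently for each $j\ge0$, a Poisson$(\mu_j)$ number of *broods* of $2^j$ children. The number of children has mean $M$ and variance $Me^\lambda$. Let $M^rW_r^*$ be the size of generation $r$. The standard theory gives the following.

**Lemma 1 ([19, Ch. I]).** The survival probability $\nu$ is the unique root in $(0,1)$ of
$$-\ln(1-\nu)=Me^{-\lambda}\sum_{j\ge0}\frac{(\lambda/2)^j}{j!}\Big(1-(1-\nu)^{2^j}\Big).\tag{2}$$
Moreover, $\mathbb E(W_r^*)^2\le\kappa:=1+e^\lambda/(M-1)$. Almost surely $W_r^*$ converges, and its limit is positive on survival.

*2) The wiring.* The *key* of $z$ at node $i$ is $z|_{S_i}$. Two points *tie* at $i$ if their keys there agree. Write
$$S(I)=\bigcup_{i\in I}S_i,\qquad \Gamma(\Delta)=\{i:S_i\cap\Delta\ne\emptyset\}.$$
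Set $\delta=1/100$, $\gamma=1/300$, $\varepsilon_0=(\gamma/4e)^2$ and $k=\lfloor\varepsilon_0n/K\rfloor$. Note that $k\to\infty$. A set of variables is *small* if it has at most $\delta n$ elements. Two points are *near* if their difference is small, and *far* otherwise. There are at most $2^{0.082n}$ small sets.

**Lemma 2.** Whp the wiring has the following properties.

- (W1) Each variable is read by at most $4K$ nodes.
- (W2) $|S(I)|\ge(1-\gamma)K|I|$ whenever $|I|\le4k$.
- (W3) Two far points tie at no more than $400n/K$ nodes.

*Proof.* By the Chernoff bound, (W1) fails with probability at most $n'(e/4)^{4K}=o(1)$.

For (W2), draw the regulators of $j\le4k$ nodes one at a time. Each draw repeats an earlier one with conditional probability at most $2Kj/n$. So more than $\gamma Kj$ repeats occur with probability at most $(2eKj/\gamma n)^{\gamma Kj}\le(Kj/n)^{\gamma Kj/2}$. Multiplying by $\binom nj$ gives at most $[eK(4\varepsilon_0)^{\gamma K/2-1}]^j$, and these terms sum to $o(1)$.

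A node misses a given set of more than $\delta n$ variables with probability at most $e^{-\delta K/2}$. Hence (W3) fails with probability at most $2^{n'}2^ne^{-2n}=o(1)$. ∎

Call a set $V$ of variables *special* if it contains an input, or meets $\Gamma(V)$, or contains two variables read by the same node.

**Lemma 3.** Fix $C\ge1$ and put $\omega(V)=\min(C^{|V|},2^{n/2})\,2^{-|\Gamma(V)|}$. With all sums restricted to $1\le|V|\le2\delta n$:

1. $\mathbb E\sum_V\omega(V)=O(1)$, and $\lim_{R\to\infty}\limsup_n\mathbb E\sum_{|V|>R}\omega(V)=0$.
2. $\mathbb E\sum_{|V|=d}2^{-|\Gamma(V)|}\to\lambda^d/d!$ for each fixed $d\ge1$.
3. $\mathbb E\sum_{V\text{ special}}\omega(V)=o(1)$.

*Proof.* Let $|V|=d$, $K_0=\min(K,3\ln n)$ and $\alpha=K_0d/n'$. Then
$$\mathbb E2^{-|\Gamma(V)|}=\Big(\frac{1+\mathbb P(S_1\cap V=\emptyset)}2\Big)^n\le\Big(\frac{1+e^{-\alpha}}2\Big)^n.$$
If $\alpha\le1$, use $(1+e^{-\alpha})/2\le e^{-\alpha/2+\alpha^2/8}$. The sets of size $d$ then contribute at most
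$$\big(O(ne^{-K_0/2})\,e^{K_0\alpha/8}/d\big)^d\le\big(O(ne^{-K_0/2})/\sqrt d\big)^d,$$
because $e^{K_0\alpha/8}/\sqrt d$ is log-convex in $d$ and bounded at $d=1$ and $d=n'/K_0$. If $\alpha>1$ and $d\le n/\sqrt{K_0}$, they contribute at most $e^{o(n)}0.69^n$. For larger $d$ they contribute at most $2^{0.15n}2^{n/2}(\frac12+o(1))^n$. This proves 1), and also 2) and 3) when $\lambda=0$.

If $\lambda>0$, then $K=O(\log n)$ and $\mathbb P(S_1\cap V\neq\emptyset)=Kd/n'+O(K^2/n^2)$ for fixed $d$. This gives 2).

By 1), it suffices to prove 3) for each fixed $d$. A fraction $O(1/n)$ of the sets contain an input. For any other $V$, reweight the wiring by $2^{-|\Gamma(V)|}$. The $S_i$ remain independent, and each has density at most 2 with respect to the uniform law. So $V$ is special with reweighted probability $O(K^2/n)$. ∎

## III. Main Results

### A. Main theorem

**Theorem 1.** Consider the random BCN (1), with $m\ge1$ fixed, $1\le K=o(n)$ and $ne^{-K/2}\to\lambda\in[0,\infty]$. Define $\nu$ by (2) if $\lambda<\infty$, and put $\nu=0$ if $\lambda=\infty$. Then, in probability,

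1. the proportion of unreachable pairs tends to $1-\nu$;
2. the proportion of transient pairs tends to $0$;
3. the proportion of primitive pairs tends to $\nu$;
4. the proportion of imprimitive pairs tends to $0$.

The threshold is caused by the set
$$D(z)=\{j:F(z\oplus\{j\})=F(z)\}$$
of variables that have no effect at $z$. We first treat the short case in which this set is large.

*Proof of Theorem 1, part I.* Let $\lambda=\infty$, so that $K\le2\ln n$. For each $z$,
$$\mathbb E|D(z)|=n'(1-K/2n')^n\to\infty.$$
Two given variables both belong to $D(z)$ with probability
$$\Big(1-\frac K{n'}+\frac{K(K-1)}{4n'(n'-1)}\Big)^n\le\Big(1-\frac K{2n'}\Big)^{2n}.$$
By Chebyshev's inequality, $|D(z)|\to\infty$ in probability. The image of $F$ has size
$$\sum_z|F^{-1}(F(z))|^{-1}\le\sum_z(1+|D(z)|)^{-1},$$
whose expectation is $o(N)$. Every pair with target outside the image is unreachable. ∎

### B. Analysis and proof of Theorem 1

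Now let $\lambda<\infty$. We first show that the ancestors of a typical state form the branching process of Lemma 1. We then show that almost every state with many ancestors can be reached from almost everywhere.

#### 1) Ancestors of a typical state

A *path to $y$* is a sequence of points in which the image of each point is the state of the next, and the image of the last is $y$. Let $M^rW_r(y)$ be the number of paths to $y$ with $r$ points. Thus $W_r(y)/N$ is the probability of being at $y$ after $r$ uniformly random controls from a uniformly random state.

**Lemma 4.** Fix $r$, and let $y,y'$ be independent uniform states. Then $(W_r(y),W_r(y'))$ converges in distribution to two independent copies of $W_r^*$. Each moment of $W_r(y)$ is bounded in $n$.

*Proof.* Call $y,y'$ the *roots*. In this proof, paths have at most $r$ points and end in a root. Let $\mathcal R$ be the set of points on such paths. Two points are *separated* if, at every node, their keys differ in at least three places.

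*Step 1: counting tuples.* Fix $j$. The union of $j$ paths is a tuple of $b\le jr$ distinct points. A tuple can be arranged into paths in boundedly many ways, and each arrangement prescribes the values of $F$ on it.

Put $\beta=\delta/(jr)^2$, and join points of the tuple whose distance is at most $\beta n$. Suppose there are $s$ connected components, called *clusters*. Let $V$ be the set of variables that are nonconstant on some cluster, so $|V|\le\delta n/b$. Let $B$ be the set of nodes at which two points from different clusters have keys differing in at most two places.

At a node $i\notin B$, the tuple has at least $s+\mathbf1[i\in\Gamma(V)]$ different keys. Given the wiring, the prescribed values therefore have probability at most
$$\phi=2^{-sn}\prod_i\big(2^{-\mathbf1[i\in\Gamma(V)]}+2^b\mathbf1[i\in B]\big).$$
Put $\phi_0=2^{-sn-|\Gamma(V)|}$. Then $\phi=\phi_0$ if $B=\emptyset$, and $\phi\le2(\phi-\phi_0)$ otherwise. Averaging over the wiring gives
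$$\mathbb E\phi\le\mathbb E\phi_0\cdot\exp\Big(2^{b+1}n\sum K^2(1-d/n')^{K-2}\Big),$$
where the sum runs over the distances $d>\beta n$ between points in different clusters.

Fix the partition into clusters and the differences within each cluster, and choose one base point per cluster uniformly. Each distance $d$ is then binomial with parameters $n'$ and $1/2$. The quantity $nK^2(1-d/n')^{K-2}$ is $o(1)$ for $d\ge0.45n'$. It is $o(n)$ for $\beta n<d<0.45n'$, a range of probability at most $e^{-cn}$. Summing over the admissible base points, we obtain
$$\sum\mathbb E(\phi-\phi_0)=o(1)\,\mathbb E2^{-|\Gamma(V)|},\qquad\sum\phi_0\le M^s2^{-|\Gamma(V)|}.$$
For a given $V$, there are at most $2^{b|V|}\le2^{\delta n}$ choices of the differences. By Lemma 3, the expected number of $j$-tuples of paths is bounded. Hence so are all moments of $|\mathcal R|$ and $W_r(y)$.

*Step 2: structure.* The same estimates show that whp the union of any three paths has the following properties:

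- $B=\emptyset$, the set $V$ is not special, and $|V|\le\ln n$;
- $V=\emptyset$ if $\lambda=0$;
- the roots are at distance more than $n/3$ from each other and from all states in the union.

The last property holds because $\phi$ does not depend on the roots. Assume these properties and (W1), so that $|\Gamma(V)|=O(\log^2n)$. Being within distance $\ln n$ is then an equivalence relation on $\mathcal R$, and points in different classes are separated.

Points in one class have the same image. Otherwise their images differ on a nonempty subset of $\Gamma(V)$. Neither image can then be a root, so the next points of the two paths lie in one cluster. This makes $V$ meet $\Gamma(V)$, a contradiction.

Since no node reads two variables of $V$, every difference within the class of $z$ is a subset of $D(z)$. Conversely, if $i,i'\in D(z)$ are distinct, then $z$, $z\oplus\{i\}$ and $z\oplus\{i'\}$ lie in $\mathcal R$, so no node reads both $i$ and $i'$. Hence the class of $z$ is exactly the subcube
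$$\{z\oplus\Delta:\Delta\subseteq D(z)\}.$$
Finally, $V$ contains no input, so distinct points of $\mathcal R$ have distinct states. Thus $\mathcal R$ forms two rooted trees, in which the children of each vertex are grouped into subcubes. Order each subcube lexicographically.

*Step 3: the limit.* Fix a *shape* of depth at most $r$. This is a list of $b$ classes of dimensions $j_1,\dots,j_b$, each attached to a root or to a specified member of an earlier class. Let $Y$ be $\prod_a2^{-j_a}$ times the number of pairwise separated tuples $(z^1,\dots,z^b)$ such that, for each $a$:

- $|D(z^a)|=j_a$, and no node reads two variables of $D(z^a)$;
- $F(z^a)$ is the root, or the state of the subcube member, that the shape specifies.

Whp $Y$ is the number of copies of the shape in $\mathcal R$. Also $Y\le|\mathcal R|^b$, so the exceptional event of Step 2 changes $\mathbb EY$ by $o(1)$.

For every wiring, a fraction $1-O(nK^22^{-K})$ of all tuples are pairwise separated. For such a tuple, given the wiring, the sets $D(z^a)$ and the values $F(z^a)$ are all independent, and the values are uniform.

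The sizes $|D(z^a)|$ converge jointly to independent Poisson$(\lambda)$ variables. For $\lambda=0$ this follows from their means. For $\lambda>0$, prescribe boundedly many memberships in these sets, with $t_i\ge1$ of them involving variable $i$. They all hold with probability $(1+o(1))\prod_ie^{-K(1-2^{-t_i})}$. Only the terms with every $t_i=1$ survive in the mixed factorial moments, which gives the Poisson limit. By Lemma 3, whp no node reads two variables of $D(z^a)$. Therefore
$$\mathbb EY\to\prod_a\mu_{j_a}.$$
An additional class of unspecified dimension likewise contributes a factor $\mu=\sum_j\mu_j$.

Suppose the shape has $v$ vertices of depth less than $r$. Apply the Bonferroni inequalities to the number of additional classes attached to these vertices. The expected number of copies with no additional class then tends to $e^{-v\mu}\prod_a\mu_{j_a}$. After division by the number of automorphisms, this is the probability of the shape in two independent branching processes. ∎

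#### 2) Two trajectories in one network

Fix a wiring satisfying (W1)–(W3). The estimates in Lemmas 5–9 are uniform in the wiring, and all times are at most $7n$.

Two *walkers* $z_t=(x_t,u_t)$ and $z_t'=(x_t',u_t')$ use independent uniform controls. The first follows (1) from a uniform state. The second is run in one of two ways:

- *Common start:* $x_0'=x_0$, and the walker follows (1).
- *Late start at $T$:* $x_0',\dots,x_T'$ are independent uniform states, and afterwards the walker follows (1).

In both cases, we expose at step $t$ the table entries for the keys of $z_t$ and $z'_t$. Let $\mathcal F_t$ record the points up to time $t$ and the entries exposed before step $t$. Each table is queried at most $L=20n$ times. Put
$$q=2^{-0.99K},\qquad p=(2L+1)q,\qquad\bar p=q+L^2q^2.$$
Then
$$K^2p\le n^{-0.36},\qquad K^2\bar p\le n^{-0.73}.\tag{3}$$

Let $J_t$ be the set of nodes at which $z_t$ ties with an earlier point of either walker, and define $J_t'$ likewise for $z'_t$. Let $Q_t$ be the set of nodes at which $z_t$ and $z_t'$ tie, and put $U_t=J_t\cup J_t'\cup Q_t$. At time $t$, a node $i$ is

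- *active* if $i\in Q_t\cup(J_t\cap J_t')$;
- *heavy* if $|S_i\cap U_t|>2\gamma K$, and *light* otherwise.

Let $h_t$ be the number of heavy nodes.

Given $\mathcal F_t$, the coordinates of $z_{t+1}$ outside $J_t$ are independent fair bits, and likewise for $z'_{t+1}$ outside $J'_t$. Let $\mathcal F_t^+$ record in addition the values of both new points on $U_t$. Given $\mathcal F_t^+$, all their other coordinates are jointly independent fair bits.

**Lemma 5.**

1. If $|J_t|=O(n/K)$, then $\mathbb P(|J_{t+1}|>k\mid\mathcal F_t)\le2^{-cn}$, and likewise for $J'$. If $|U_t|=O(n/K)$, the same bound holds for $Q_{t+1}$.
2. Let $I$ consist of at most $4k$ nodes that are light at time $t$. Given $\mathcal F_t^+$, we have $I\subseteq U_{t+1}$ with probability at most $p^{|I|}$, and all of $I$ is active at time $t+1$ with probability at most $\bar p^{|I|}$.
3. For each integer $j>h_t/2$, we have $\mathbb P(h_{t+1}\ge j,\ |U_{t+1}|\le3k\mid\mathcal F_t)\le n^{-2j}$.

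*Proof.* 1) By (W2), each probability is at most
$$\binom nkL^k2^{-(1-\gamma)Kk+O(n/K)}\le2^{-Kk/4+O(n/K)}.$$

2) By (W2), every $I'\subseteq I$ has $|S(I')\setminus U_t|\ge0.99K|I'|$. A node has at most $2L+1$ possible reasons to lie in $U_{t+1}$. Once these are chosen, each variable of $S(I)\setminus U_t$ must satisfy a condition of probability $1/2$. This gives the first bound.

For the second, choose the set $I'$ of nodes at which both keys are old, and choose those keys. Both bits are then prescribed on $S(I')\setminus U_t$. The total is at most $\sum_{I'\subseteq I}L^{2|I'|}q^{|I|+|I'|}=\bar p^{|I|}$.

3) By (W2), a set $I$ of $j\le4k$ nodes that are heavy at time $t+1$ has $|S(I)\cap U_{t+1}|\ge\gamma Kj$. So $|U_{t+1}|\le3k$ implies $h_{t+1}\le3k/\gamma K$, and we may assume $10j\le4k$. Since $h_t<2j$, the set $S(I)\cap U_{t+1}$ contains $10j$ nodes that were light at time $t$. By 2) and (3), the probability is at most
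$$n^j\binom{Kj}{10j}p^{10j}\le(n(Kp)^{10})^j\le n^{-2j}.\qquad∎$$

With a late start, we can iterate Lemma 5 from $U_{-1}=\emptyset$. It follows that whp
$$|U_t|\le3k\quad\text{and}\quad h_t=0\qquad\text{for all }t.\tag{4}$$

Let $g_i$ equal $(-1)^{f_i}$ on the keys exposed before step $t$, and zero elsewhere. Call time $t$ *balanced* if the sum of each $g_i$ over each subcube of keys has absolute value at most $2^{0.6K}$. Each such sum is a martingale with at most $L$ steps of size at most one. By Azuma's inequality,
$$\mathbb P(t\text{ is not balanced})\le2n3^Ke^{-2^{1.2K}/2L}\le e^{-n^{0.6}}.\tag{5}$$

**Lemma 6.** Suppose both walkers follow (1) at steps $t$ and $t+1$, and fix $v\subseteq[1,n]$. Let $\mathcal E$ be the event that $x_{t+2}\oplus x'_{t+2}=v$ and at most $3k$ nodes are active at time $t+1$.

1. $N\mathbb P(\mathcal E\mid\mathcal F_t)\le2^{h_t}e^{n^{0.3}}$.
2. If $t$ is balanced, then $N\mathbb P(\mathcal E\mid\mathcal F_t)\le2^{h_t}(1+o(1))$.
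3. If $t$ is balanced and $h_t=0$, then for each set $A$ of $O(K)$ nodes,
$$N\mathbb P(\mathcal E,\ A\cap J_{t+2}=\emptyset\mid\mathcal F_t)\ge1-o(1).$$

*Proof.* The output difference is determined at active nodes and is a fair bit at the others. Hence
$$N\mathbb P(x_{t+2}\oplus x'_{t+2}=v\mid\mathcal F_{t+1})=\prod_i(1+\xi_i),\tag{6}$$
where $\xi_i=\pm1$ if $i$ is active at time $t+1$, and $\xi_i=0$ otherwise. The nodes heavy at time $t$ contribute a factor of at most $2^{h_t}$. From now on, restrict to light nodes and condition on $\mathcal F_t^+$.

Let $X$ count the nonzero $\xi_i$, and put $\xi_I=\prod_{i\in I}\xi_i$. The sum $\sum_{|I|\le3k}\xi_I$ equals the product when $X\le3k$. Otherwise its absolute value is at most $2^{3k}\binom X{3k}$. By Lemma 5, this bound has expectation at most $2^{3k}\binom n{3k}p^{3k}=o(1)$.

The variable $\xi_i$ depends only on the coordinates of $z_{t+1},z'_{t+1}$ in $S_i\cup\{i\}$. Join two nodes when these sets intersect. By (W1), the degrees are at most $5K^2$, so at most $(5eK^2)^{j-1}$ connected sets of size $j$ contain a given node. Since $\mathbb E\xi_I$ factors over the components of $I$,
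$$\Big|\mathbb E\Big[\prod_i(1+\xi_i);\,X\le3k\Big]-1\Big|\le e^\Sigma-1+o(1),\tag{7}$$
where $\Sigma$ is the sum of $|\mathbb E\xi_I|$ over nonempty connected sets of size at most $3k$.

By (3), sets of size at least two contribute at most $n\sum_{j\ge2}(5eK^2)^{j-1}\bar p^j=o(1)$. Single nodes contribute at most $n\bar p\le n^{0.27}$. This proves 1).

We have
$$\xi_i=(-1)^{\mathbf1[i\in v]}g_i(z_{t+1}|_{S_i})\,g_i(z'_{t+1}|_{S_i})$$
unless the two keys coincide or one of them was used at step $t$. These exceptions have probability at most $5q$. The two keys are independent and uniform on subcubes of dimension at least $0.99K$. If $t$ is balanced, it follows that
$$|\mathbb E\xi_i|\le10q+2^{-0.78K}=o(1/n).$$
Hence $\Sigma=o(1)$, which proves 2).

For 3), redefine $\xi_i=-1$ whenever $i\in S(A)\cap U_{t+1}$. The dependencies are unchanged, and a nonzero $\xi_i$ still implies $i\in U_{t+1}$, so (7) remains valid. Connected sets meeting $S(A)$ contribute at most $O(K^2)\sum_{j\ge1}(5eK^2)^{j-1}p^j=o(1)$ to $\Sigma$. Thus
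$$N\mathbb P(\mathcal E,\ S(A)\cap U_{t+1}=\emptyset\mid\mathcal F_t)\ge1-o(1).$$
Given $\mathcal F_{t+1}$ and this event, $z_{t+2}$ is uniform on $S(A)$. So $A$ meets $J_{t+2}$ with conditional probability at most $|A|p=o(1)$. ∎

#### 3) Good trajectories

A walker is *good up to $T$* if its points $z_0,\dots,z_T$ satisfy the following conditions.

- (G1) Any two of them are at distance at least $n/3$.
- (G2) For every point $z$, there are at most $C_1n/K$ nodes at which $z$ ties with some $z_\tau$ that is far from $z$.
- (G3) For every $t$, every small $\Delta$ and each $z\in\{z_t,z_t\oplus\Delta\}$, there are at most $C_2\min(|\Delta|,n/K)$ nodes of $\Gamma(\Delta)$ at which $z$ ties with some $z_\tau$, $\tau\ne t$.

These properties pass to initial segments.

**Lemma 7.** For suitable constants $C_1,C_2$, a walker following (1) from a uniform state is whp good up to $7n$.

*Proof.* Let $\bar J_t\subseteq U_t$ be the set of nodes at which $z_t$ ties with an earlier point of the same walker. By (4), whp for all $t$ we have $|\bar J_t|\le3k$, and no node reads more than $2\gamma K$ variables of $\bar J_t$.

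Now consider this walker alone. After the first failure of these properties, replace its points by independent uniform ones. It suffices to treat the modified sequence. Given its past, each point has at least $n-3k$ independent fair coordinates. It has prescribed keys at $j\le4k$ given nodes with probability at most $q^j$. Property (G1) follows from the Chernoff bound.

Fix $z$, and let $Y_\tau$ count its ties with $z_\tau$. For $j\le k$, the conditional probability of $Y_\tau\ge j$ is at most $(nq)^j\le2^{-Kj/4}$. So the conditional expectation of $2^{K\min(Y_\tau,k)/8}$ is at most 2. Therefore
$$\sum_\tau\min(Y_\tau,k)\le8(L+2n)/K$$
except with probability $4^{-n}$, which allows a union bound over $z$. By (W3), $Y_\tau=O(k)$ when $z_\tau$ is far from $z$. This proves (G2).

For $|\Delta|>k/10$, (G3) follows from (G1) and (G2). Let $1\le d=|\Delta|\le k/10$, and specify $10d$ nodes of $\Gamma(\Delta)$ together with a time $\tau\neq t$ for each. Each tie prescribes a key of the later point in terms of the earlier one. So all the ties occur with probability at most $q^{10d}$. By (W1) and (3), the union bound is
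$$\sum_{d\ge1}2L(n')^d\binom{4Kd}{10d}(Lq)^{10d}\le2L\sum_{d\ge1}\big(n'(Kp)^{10}\big)^d=o(1).\qquad∎$$

For small $\Delta$, put
$$w(\Delta)=2^{2C_2\min(|\Delta|,n/K)-|\Gamma(\Delta)|},\qquad\theta=\sum_{\Delta\ne\emptyset}w(\Delta).$$
A *chain* is a sequence $(\Delta_1,\dots,\Delta_\ell)$ of small sets with $\Delta_{j+1}\cap[1,n]\subseteq\Gamma(\Delta_j)$. Its *weight* is $\prod_jw(\Delta_j)$. While two walkers following (1) stay near, their successive differences form a chain.

The union of a chain of two nonempty sets is special, and a set $V$ is such a union in at most $3^{|V|}$ ways. So Lemma 3 gives $\mathbb E\theta=O(1)$. It also gives a deterministic sequence $\eta\to0$ such that whp the following holds.

- (W4) The nonempty sets of inputs have total weight at most $\eta$. The chains of two nonempty sets have total weight at most $\eta^2$.

Call a wiring *regular* if it satisfies (W1)–(W4). Lemmas 8 and 9 assume a regular wiring and a common start.

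**Lemma 8.**

1. Fix a chain of length $\ell$ and a set $v$, and condition on $\mathcal F_t$ with $z_t\oplus z'_t=\Delta_1$. The probability that the differences follow the chain, both walkers are good up to $t+\ell-1$, and $x_{t+\ell}\oplus x'_{t+\ell}=v$ is at most $M^{1-\ell}$ times the weight.
2. Among chains of length $\ell$, those whose first set contains no node have total weight at most $(1+\eta)^\ell$. Those with a nonempty set after the first have total weight at most $(1+\theta)((1+\eta)^\ell-1)$.

*Proof.* 1) Expose all $\ell$ steps of the first walker, and then those of the second. When the difference is $\Delta$, an entry needed by the second walker in $\Gamma(\Delta)$ is already known only if the first walker used it at another time, or the second used it earlier. By (G3) for both walkers, there are at most $2C_2\min(|\Delta|,n/K)$ such entries. So the required output has probability at most $w(\Delta)$. Each later control has its required value with probability $1/M$.

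2) Fix the positions of the nonempty sets. Split each maximal run of them into consecutive pairs, leaving its first set alone if the length is odd. A pair contributes at most $\eta^2$. A single set contributes at most $\eta$ if it contains no node, which is always the case after an empty set. Otherwise it is $\Delta_1$, and it contributes at most $\theta$. Now sum over the positions. ∎

#### 4) Collisions

A walker *lags* at time $t$ if its point is near an earlier point of the other walker. Let $\mathcal L$ be the event that, for some $s$, both walkers are good up to $s$ and both lag at $s$. Let $\mathcal A_s$ be the event that both are good up to $s$, the points $z_s,z'_s$ are far, and at most one walker lags at $s$.

**Lemma 9.** We have $\mathbb P(\mathcal L)\le2^{-1.1n}$. Moreover, let $\mathcal B=\mathcal A_s\cap\{x_{s+1}\oplus x'_{s+1}=v\}$. Uniformly in $s$ and $v$:

1. $N\mathbb P(\mathcal B)\le2^{O(n/K)}$.
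2. If $s\ge n/2m$, then $N\mathbb P(\mathcal B)\le1+o(1)$.
3. If $s\ge n/2m$ and $|A|=O(K)$, then $N\mathbb P(\mathcal B,\ A\cap J_{s+1}\ne\emptyset)=o(1)$.

*Proof.* If both walkers are good up to $t$ and the first does not lag at $t$, then $|J_t|\le2C_1n/K$ by (G1) and (G2). Its conditional probability of lagging at $t+1$ is then at most $L2^{0.082n-n+O(n/K)}\le2^{-0.9n}$. The same holds for the second walker. So the part of $\mathcal L$ on which the two first lag times differ has probability at most $L^22^{-1.8n}$.

Suppose both first lag at time $t$. By (G1), $|x_t\oplus x'_t|\ge0.32n$, so the walkers had different keys at $0.32n$ or more nodes at time $t-1$. That step exposed at least $1.32n-O(n/K)$ new entries, all determined by $(x_t,x'_t)$. At most $L^22^{0.164n}$ values of this pair make both walkers lag. Summing over $t$ proves the bound on $\mathbb P(\mathcal L)$.

On $\mathcal A_s$, the number of active nodes is at most $|Q_s|+\min(|J_s|,|J'_s|)=O(n/K)$, by (W3). Thus 1) follows from (6).

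Put $t_1=\lceil n/4m\rceil$, and let $\mathcal N_t$ be the event that $|U_\tau|\le3k$ for $t_1<\tau\le t$. By Lemma 5, all $J_\tau,J'_\tau$ have size at most $k$, except with probability $2^{-cn}$. By Lemma 8, the walkers are good and near throughout $[0,t_1]$ with probability at most
$$2^{0.082n}((1+\eta)/M)^{t_1}\le2^{-cn}.$$
Once they are far, (W3) and Lemma 5 keep $|Q_\tau|\le k$ at all later times, with an exponentially small exception. Hence
$$\mathbb P(\text{both are good up to }t_1,\text{ and }\mathcal N_t\text{ fails})\le2^{-cn}.\tag{8}$$
In particular, $\mathbb P(\mathcal N_t)=1-o(1)$ by Lemma 7.

Let $H_t=\mathbb E[4^{h_t};\mathcal N_t]$. For $t>t_1$, part 3) of Lemma 5 gives
$$H_{t+1}\le(1+o(1))\,\mathbb E[2^{h_t};\mathcal N_t]\le(1+o(1))\sqrt{H_t}.$$
Since $H_t\le4^n$, we get $H_t\le1+o(1)$ for $t\ge n/3m$. For these $t$,
$$\mathbb E[2^{h_t};\,\mathcal N_t,\ h_t\ge1]\le H_t-\mathbb P(\mathcal N_t)=o(1).\tag{9}$$

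Now let $s\ge n/2m$. By (6) and (8), the complement of $\mathcal N_s$ contributes at most $2^{O(n/K)-cn}=o(1)$ to $N\mathbb P(\mathcal B)$. On $\mathcal N_s$, apply Lemma 6 with $t=s-1$. Unbalanced histories contribute at most $e^{n^{0.3}}(H_te^{-n^{0.6}})^{1/2}=o(1)$, by (5). Balanced histories with $h_t\ge1$ contribute $o(1)$, by (9). For the remaining histories, part 2) of Lemma 6 gives 2), and subtracting its part 3) gives 3). ∎

Let $a_T(x,y)$ be $N$ times the fraction of control sequences of length $T$ that steer $x$ to $y$ along a trajectory good up to $T-1$. Set $a_T=0$ if the wiring is not regular. Inner products and norms below average over the network and over independent uniform $x,y$. We write $W_r$ for $W_r(y)$.

**Proposition 1.** For fixed $\varepsilon\in(0,1)$ and $r\ge2$,
$$\limsup_n\ \max_{(1+\varepsilon)n/m\le T\le6n}\|a_T-W_r\|^2\le CM^{-r},$$
where $C$ does not depend on $r$.

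*Proof.* Put $\Lambda_R=\sum_{1\le|\Delta|\le R}2^{-|\Gamma(\Delta)|}$. We have $\Lambda_R^2\le\sum_{|V|\le2R}3^{|V|}2^{-|\Gamma(V)|}$, so $\mathbb E\Lambda_R^2=O(1)$. Lemma 3 then gives
$$\mathbb E[\Lambda_R;\text{ regular}]\to\sum_{d=1}^R\lambda^d/d!.\tag{10}$$

*Upper bound on $\|a_T\|^2$.* This quantity is $N$ times the probability that the wiring is regular, two walkers with a common start are good up to $T-1$, and $x_T=x'_T$. Fix a regular wiring.

The event $\mathcal L$ contributes $o(1)$. By Lemma 8, walkers that are never far contribute at most $N((1+\eta)/M)^T=o(1)$. In the remaining cases, let $s\le T-1$ be the last time at which they are far. Then $\mathcal A_s$ holds, and the later differences form a chain of length $\ell=T-1-s$, possibly zero.

By Lemmas 8 and 9, the times $s<n/2m$ contribute at most
$$2^{O(n/K)}(1+\theta)\sum_{\ell\ge n/2m}((1+\eta)/M)^\ell=o(1)(1+\theta).$$
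For $s\ge n/2m$, a chain contributes at most $(1+o(1))M^{-\ell}$ times its weight. There are three kinds of chains.

- Chains with a nonempty set after the first contribute $O(\eta)(1+\theta)$ in total.
- The chain of $\ell\ge0$ empty sets contributes at most $(1+o(1))M^{-\ell}$.
- A chain $(\Delta,\emptyset,\dots,\emptyset)$ with $1\le|\Delta|\le R$ contributes at most $M^{-\ell}\big(2^{-|\Gamma(\Delta)|}+o(1)w(\Delta)\big)$. Indeed, if $\Gamma(\Delta)\cap J_{s+1}=\emptyset$, the walkers merge at the next step with probability exactly $2^{-|\Gamma(\Delta)|}$. Otherwise use part 3) of Lemma 9 together with Lemma 8. For $|\Delta|>R$, we keep the bound by the weight.

Summing over $\ell$, the total is at most
$$\frac{M+\Lambda_R}{M-1}+o(1)(1+\theta)+2\sum_{|\Delta|>R}w(\Delta).$$
Average over the wiring, and let $n\to\infty$ and then $R\to\infty$. By (10) and Lemma 3,
$$\|a_T\|^2\le\kappa+o(1),\tag{11}$$
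uniformly in $T$.

*Lower bound on $\langle a_T,W_r\rangle$.* Put $T'=T-r$. Let $\mathcal G$ be the event that the wiring is regular and the first walker is good up to $T'-1$. With a late start at $T'$,
$$\mathbb E[W_r(x_T);\mathcal G]=N\mathbb P(x_T=x'_T,\ \mathcal G).$$
Fix a regular wiring, let $s\in[T'+1,T-1]$, and put $\ell=T-1-s$. By (4), (5) and Lemma 7, whp $\mathcal G$ holds and part 3) of Lemma 6 applies at time $s-1$. Both conditions are determined by $\mathcal F_{s-1}$. Consider the following events within $\mathcal G$.

- At most $3k$ nodes are active at time $s$, we have $x_{s+1}=x'_{s+1}$, and all later controls agree. The probability is at least $(1-o(1))M^{-\ell}/N$.
- For $\ell\ge1$ and a given $\Delta$ with $1\le|\Delta|\le R$, we have $z_{s+1}\oplus z'_{s+1}=\Delta$ and $x_{s+2}=x'_{s+2}$, and all later controls agree. Taking $A=\Gamma(\Delta)$ in Lemma 6, the probability is at least $(1-o(1))M^{-\ell}2^{-|\Gamma(\Delta)|}/N$.

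These events are disjoint. To see this, look at the last time before $T$ at which the points differ. They then tie at no more than $3k$ nodes in the first case, and at $n-4KR>3k$ or more nodes in the second. Summing, using (10), and letting $R\to\infty$, we get
$$\mathbb E[W_r(x_T);\mathcal G]\ge1+e^\lambda\sum_{\ell=1}^{r-2}M^{-\ell}-o(1).\tag{12}$$

It remains to impose goodness up to $T-1$. Let $\psi(y)$ be the mean of $W_r^2$ after $r$ random steps from $y$. Jensen's inequality and Lemma 4 give $\|\psi\|^2\le\mathbb EW_r^5=O(1)$. By (11) with $\varepsilon/2$,
$$\mathbb E[W_r(x_T)^2;\mathcal G]=\langle a_{T'},\psi\rangle=O(1).$$
By Lemma 7 and the Cauchy–Schwarz inequality, the extra condition therefore changes (12) by $o(1)$. Thus $\langle a_T,W_r\rangle\ge\kappa-e^\lambda M^{2-r}-o(1)$.

Finally, $\|W_r\|^2\le\kappa+o(1)$ by Lemmas 1 and 4. Expanding $\|a_T-W_r\|^2$ finishes the proof. ∎

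*Proof of Theorem 1, part II.* The sets $G_r=\{y:W_r(y)>0\}$ decrease with $r$. By Lemma 4 for two roots, $|G_r|/N\to\mathbb P(W^*_r>0)$ in probability. Choose $r_n\to\infty$ so slowly that $r_n\le\ln n$ and $G=G_{r_n}$ satisfies $|G|/N\to\nu$ in probability.

Every walk to a state outside $G$ has length less than $r_n$. So at most $NM^{r_n}=o(N^2)$ pairs with target outside $G$ are reachable. It remains to show that almost all pairs with target in $G$ are primitive.

For fixed $r$ and $\zeta>0$, and independent uniform $x,y$,
$$\mathbb P(y\in G,\ T\notin\rho(x,y))\le\mathbb P(0<W_r<\zeta)+\zeta^{-2}\|a_T-W_r\|^2.$$
Let $n\to\infty$, then $r\to\infty$, then $\zeta\to0$. By Lemmas 1 and 4 and Proposition 1, the left side tends to zero, uniformly for $(1+\varepsilon)n/m\le T\le6n$.

Fix $\varepsilon\in(0,1/4]$, and put $T_0=\lceil(1+\varepsilon)n/m\rceil$ and $g=\lfloor\varepsilon n/m\rfloor$. Call a pair *fine* if its set of reachable time steps contains $T_0$, $T_0+1$, and all but at most $g$ elements of $[T_0,3T_0]$. By Markov's inequality, whp all but $o(N^2)$ pairs with target in $G$ are fine.

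Since $\nu>0$, averaging gives a state $y_0\in G$ such that $(x,y_0)$ is fine for all but $o(N)$ states $x$, and $(y_0,y)$ is fine for all but $o(N)$ states $y\in G$. Some state is fine with $y_0$ in both directions, so
$$2T_0,\ 2T_0+1\in\rho(y_0,y_0).\tag{13}$$

Suppose $(x,y_0)$ and $(y_0,y)$ are fine. Each integer in $[2T_0+2g,6T_0-2g]$ is an ordered sum of two elements of $[T_0,3T_0]$ in at least $2g+1$ ways. One of these avoids both exceptional sets, so the integer is the length of a walk from $x$ to $y$ through $y_0$. This interval has at least $2T_0$ elements. By (13),
$$\rho(x,y)\text{ contains every integer }T\ge2T_0+2g.\tag{14}$$
Hence whp all but $o(N^2)$ pairs with target in $G$ are primitive. ∎

### C. Connection to control time and graph structure

For a BCN that is fixed-time controllable, the general bound on the required time is $N^2-2N+2$ [4]. Typical primitive pairs need only a time logarithmic in $N$. Recall that a strongly connected component is *primitive* if its cycle lengths have greatest common divisor one.

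**Theorem 2.** Under the assumptions of Theorem 1, let $\lambda<\infty$ and fix $\varepsilon\in(0,1/4]$. Whp the following hold.

1. For all but $o(N^2)$ primitive pairs, $\sigma(x,y)$ contains every positive integer up to $(1-\varepsilon)n/m$, has at most $(1+\varepsilon)n/m$ elements, and has no element above $(2+\varepsilon)n/m$.
2. The state transition digraph has a primitive strongly connected component with $(\nu+o(1))N$ states. It is reachable from all but $o(N)$ states.
3. There are $(\nu+o(1))N$ targets, to each of which all but $o(N)$ states can be steered in exactly $\lceil(1+\varepsilon)n/m\rceil$ steps. The controls may depend on the initial state.

*Proof.* From any state, at most $2\cdot2^{(1-\varepsilon)n}=o(N)$ states are reachable within $(1-\varepsilon)n/m$ steps. This gives the first assertion of 1). A fine pair satisfying (14) has $|\sigma(x,y)|\le T_0+g$, because $2T_0+2g\le3T_0$. Running the preceding proof with $\varepsilon/5$ gives the rest of 1).

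The component of $y_0$ contains all but $o(N)$ states of $G$. It lies in $G$, since each of its states is the end of arbitrarily long walks. It is primitive by (13), and reachable from all but $o(N)$ states by the choice of $y_0$. This proves 2).

Part 3) holds because almost all pairs with target in $G$ are fine. ∎

## IV. Example

Take an autonomous Kauffman network with $n+1$ genes and unbiased tables. Let a controller overwrite one gene, chosen in advance, at every step. This is the BCN (1) with $m=1$. Solving (2) with $M=2$ gives the following limits, rounded to two places.

| $\lambda=\lim ne^{-K/2}$ | $0$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|
| primitive | 0.80 | 0.55 | 0.33 | 0 |
| unreachable | 0.20 | 0.45 | 0.67 | 1 |

For $K=\lceil1.99\ln n\rceil$, almost every pair is unreachable. For $K=\lceil2.01\ln n\rceil$, a proportion $0.7968\ldots$ of the pairs is primitive. This is Grusho's constant for uniformly random automata on two letters [6], although the truth tables here contain only $O(n^{2.4})$ bits. In the latter case, Theorem 2 shows that copies of the network in almost all initial states can be brought to a common state at time $\lceil1.01n\rceil$, through the one overwritten gene in each copy.

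## V. Conclusions

We have determined the limiting proportions of the four controllability categories for unbiased Kauffman networks with a fixed number of inputs and in-degree $o(n)$. Primitive pairs acquire positive density at $K=2\ln n+O(1)$, and their proportion is given by (2). From that point on, almost all of them miss only $(1+o(1))n/m$ time steps.

The results concern almost all pairs, and they show that suitable controls exist without giving an efficient way to find them. We have not determined whether every state can reach the large component, nor how the few reachable pairs below the threshold are divided among the categories.

## References

[1] S. A. Kauffman, "Metabolic stability and epigenesis in randomly constructed genetic nets," *J. Theor. Biol.*, vol. 22, pp. 437–467, 1969.

[2] D. Cheng and H. Qi, "Controllability and observability of Boolean control networks," *Automatica*, vol. 45, pp. 1659–1667, 2009.

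[3] Y. Zhao, H. Qi, and D. Cheng, "Input-state incidence matrix of Boolean control networks and its applications," *Syst. Control Lett.*, vol. 59, pp. 767–774, 2010.

[4] D. Laschov and M. Margaliot, "Controllability of Boolean control networks via the Perron–Frobenius theory," *Automatica*, vol. 48, pp. 1218–1223, 2012.

[5] Q. Zhu, Z. Gao, Y. Liu, and W. Gui, "Categorization problem on controllability of Boolean control networks," arXiv:1904.05887, 2019.

[6] A. A. Grusho, "Limit distributions of certain characteristics of random automaton graphs," *Math. Notes*, vol. 14, 1973.

[7] X. S. Cai and L. Devroye, "The graph structure of a deterministic automaton chosen at random: full version," arXiv:1504.06238.

[8] B. Balle, "Ergodicity of random walks on random DFA," arXiv:1311.6830, 2013.

[9] L. Addario-Berry, B. Balle, and G. Perarnau, "Diameter and stationary distribution of random $r$-out digraphs," *Electron. J. Combin.*, vol. 27, 2020.

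[10] B. Derrida and Y. Pomeau, "Random networks of automata: a simple annealed approximation," *Europhys. Lett.*, vol. 1, pp. 45–49, 1986.

[11] U. Bastolla and G. Parisi, "Closing probabilities in the Kauffman model: an annealed computation," arXiv:cond-mat/9510137.

[12] J. F. Lynch, "Critical points for random Boolean networks," arXiv:nlin/0110036.

[13] C. Seshadhri, Y. Vorobeychik, J. R. Mayo, R. C. Armstrong, and J. R. Ruthruff, "Influence and dynamic behavior in random Boolean networks," arXiv:1107.3792, 2011.

[14] E. Borriello and B. C. Daniels, "The basis of easy controllability in Boolean networks," *Nat. Commun.*, vol. 12, 2021.

[15] S. Marcus, A. M. Turner, G. Bunin, and B. Derrida, "Fixed points of Boolean networks with sparse connections," arXiv:2603.01008, 2026.

[16] C. Bordenave, P. Caputo, and J. Salez, "Random walk on sparse random digraphs," *Probab. Theory Related Fields*, vol. 170, 2018.

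[17] J. Cook, O. Etesami, R. Miller, and L. Trevisan, "Goldreich's one-way function candidate and myopic backtracking algorithms," in *Proc. Theory of Cryptography Conf.*, 2009.

[18] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Comm. Math. Phys.*, vol. 103, pp. 491–498, 1986.

[19] K. B. Athreya and P. E. Ney, *Branching Processes*. Springer, 1972.
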